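\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}

\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\eqdis}{\stackrel{d}{=}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\title{A short proof of the joint limit law of bivariate largest claims\\
under an independent claim count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Consider bivariate claim sizes, possibly dependent, whose common distribution
function lies in a max-domain of attraction and whose $m$ largest values in the
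two components converge jointly in distribution under the corresponding norming.
Suppose that the claim count $N(t)$ is independent of the claim sizes and that
$N(t)/t$ converges in distribution to a positive random variable. Hashorva (2006)
showed that the $m$ largest of the first $N(t)$ claims then converge as well,
under non-random norming. We deduce this from one identity between powers of a
distribution function, followed by an integration over the quantiles of $N(t)$.
The proof treats the three extreme value types together and uses no regular
variation. The limit laws for pairs of linear largest claims treaties follow.

\medskip
\noindent{\bf Key Words:} Random sample size, bivariate upper order statistics,
largest claims reinsurance, max-domain of attraction, quantile function.

\medskip
\noindent{\it MSC index}: 60G70 (Primary), 60F05, 62P05 (Secondary)

\section{Introduction}

Suppose that the $n$th accident in an insurance portfolio causes two losses $X_n$
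and $Y_n$, that every pair $(X_n,Y_n)$ has distribution function $F$, and that
$N(t)$ accidents have happened by time $t$. Order the two components separately as
$X_{1:n}\le\dots\le X_{n:n}$ and $Y_{1:n}\le\dots\le Y_{n:n}$. Under a pair of
linear largest claims treaties the reinsurer pays
\begin{equation}\label{eq:S}
S_1(p,t)=\sum_{j=1}^p k_{j1}X_{N(t)-j+1:N(t)},\qquad
S_2(q,t)=\sum_{j=1}^q k_{j2}Y_{N(t)-j+1:N(t)},
\end{equation}
where the $k_{ji}$ are real weights. The weights $1,\dots,1$ give the treaty of
Ammeter (1964), and $1,\dots,1,-(p-1)$ give the ECOMOR treaty of Th\'epaut (1950).
For their univariate limit laws see Example 8.7.7 of Embrechts et al.\ (1997).

Hashorva (2006) found the joint limit law of the payments \eqref{eq:S}. His main
result, Proposition 2.1 there and also below, carries the joint convergence of
upper order statistics over from a fixed sample size to the sample size $N(t)$.
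It requires that the norming be that of a max-domain of attraction containing $F$,
that $N(t)$ be independent of the claim sizes, and that $N(t)/t$ have a positive
limit in distribution. The claim sizes may be dependent. The purpose of this note
is to give a simpler proof of that result.

Maxima over a random number of observations go back to Berman (1962) and
Barndorff-Nielsen (1964); see also Galambos (1987) and Silvestrov and Teugels
(1998). The closest univariate result is that of Thomas (1972), who allows a general
convergent sequence normed by extreme value constants. When the law of the order
statistics is known explicitly, one can integrate it against the law of the sample
size, as in Abd Elgawad et al.\ (2017). No such formula is available under the
present assumptions.

Hashorva's proof has two stages. The first obtains locally uniform asymptotics for
the norming functions. It draws on the regular variation of the scaling, the uniform
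convergence theorem and, in a separate case, the theory of the Gumbel domain of
attraction. The second stage inserts $N(t)/t$ into these asymptotics by the extended
continuous mapping theorem, and then shows that the resulting random coefficients
converge jointly with the order statistics. That stage belongs to the theory of
transfer theorems started by Gnedenko and Fahim (1969). The general versions of Kern
(2012, Corollary 2) and Korolev and Zeifman (2014, Theorem 1) do not remove the first
stage: the former assumes convergence along all non-random indices with $n/t\to z$,
and the latter assumes convergence of the random coefficients.

Here the first stage is replaced by the identity $F^t=(F^n)^{t/n}$, evaluated at two
points in each margin. Since $n$ is arbitrary in this identity, uniformity needs no
separate argument. The second stage is replaced by one integral over the quantiles
of $N(t)$, so that random coefficients never appear. The only outside results used
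are Slutsky's lemma and bounded convergence.

Both devices have classical origins. Evaluation at two points comes from the proof of
Khinchin's convergence of types theorem, whose application to norming functions is
well known (Weissman (1975), Resnick (1987, Chapter 0)). Passing to quantiles is the
one-dimensional case of Skorokhod's representation, and the reduction it achieves here
is a special case of Kern's result. Our contribution is the observation that the most
elementary form of each device, written out in full below, already proves the whole
proposition.

Section 2 states the limit theorem and Section 3 its consequences for the treaties.
All proofs are collected in Section 4.

\section{Limit law of the upper order statistics\\ with a random index}

Fix an integer $m\ge1$ and functions $a_i(t)>0$, $b_i(t)$, $i=1,2$. We keep the sample
size $n$ and the norming time $t>0$ apart by writing
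\[
\T(n,t):=\biggl(\frac{X_{n-j+1:n}-b_1(t)}{a_1(t)},\
\frac{Y_{n-j+1:n}-b_2(t)}{a_2(t)}\biggr)_{j=1,\dots,m},\qquad n\ge m,
\]
and $\T(n,t):=\boldsymbol{0}$ for $n<m$. Convergence and equality in distribution are
denoted by $\todis$ and $\eqdis$.

There are three conditions. The first is that, for some random vector $\T$ in
$\mathbb{R}^{2m}$,
\begin{equation}\label{eq:T}
\T(n,n)\todis\T=(\cX_j,\cY_j)_{j=1,\dots,m},\qquad n\to\infty.
\end{equation}
The second is that $F$ lies in a max-domain of attraction with the same norming:
\begin{equation}\label{eq:MDA}
\lim_{t\to\infty}\ \sup_{x,y\in\mathbb{R}}
\bigl|F^t(a_1(t)x+b_1(t),a_2(t)y+b_2(t))-H(x,y)\bigr|=0,
\end{equation}
where $H$ is a distribution function whose margins $H_1,H_2$ are standard extreme
value laws, as listed below. The third is
\begin{equation}\label{eq:N}
\frac{N(t)}{t}\todis\cZ,\quad t\to\infty,\qquad\text{where }\pk{0<\cZ<\infty}=1.
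\end{equation}
By \eqref{eq:N} we have $\pk{N(t)<m}\to0$, so the convention for $n<m$ is immaterial,
as is the value given to \eqref{eq:S} when there are too few claims.

To each margin $H_i$ and each $z>0$ we attach the affine map
$\ell_{i,z}(x):=z^{\gamma_i}x+\delta_i(z)$ according to the following table, in which
$\alpha_i>0$.
\[
\begin{array}{l|l|c|c}
 & H_i(x) & \gamma_i & \delta_i(z)\\ \hline
\text{Fr\'echet} & \exp(-x^{-\alpha_i}),\ x>0 & 1/\alpha_i & 0\\
\text{Weibull} & \exp(-|x|^{\alpha_i}),\ x<0 & -1/\alpha_i & 0\\
\text{Gumbel} & \exp(-e^{-x}),\ x\in\mathbb{R} & 0 & \ln z
\end{array}
\]
In every row $H_i$ has a continuous inverse on $(0,1)$, and substitution shows that
\begin{equation}\label{eq:stab}
H_i(\ell_{i,z}(x))=H_i(x)^{1/z}.
\end{equation}
Put $\T_z:=(\ell_{1,z}(\cX_j),\ell_{2,z}(\cY_j))_{j=1,\dots,m}$.

\begin{prop}[Hashorva (2006)]\label{prop:main}
Suppose that the pairs $(X_n,Y_n)$, $n\ge1$, all have distribution function $F$, and
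that for each $t$ the count $N(t)$ is independent of this sequence. Under
\eqref{eq:T}, \eqref{eq:MDA} and \eqref{eq:N},
\begin{equation}\label{eq:main}
\T(N(t),t)\todis\T_{\cZ}
=\bigl(\cZ^{\gamma_1}\cX_j+\delta_1(\cZ),\
\cZ^{\gamma_2}\cY_j+\delta_2(\cZ)\bigr)_{j=1,\dots,m},\qquad t\to\infty,
\end{equation}
with $\cZ$ independent of $\T$.
\end{prop}

For independent and identically distributed (iid) claim sizes it is classical that
\eqref{eq:T} need not be assumed (see Reiss (1989)).

\begin{cor}\label{cor:iid}
Suppose that the pairs $(X_n,Y_n)$ are iid and that \eqref{eq:MDA} holds. Then
\eqref{eq:T} holds for every $m$, and the law of $\T$ depends only on $H$ and $m$.
If moreover $N(t)$ is independent of the claim sizes and satisfies \eqref{eq:N}, then
\eqref{eq:main} holds for every $m$.
\end{cor}

\noindent{\bf Remarks:} (i) The law of $\T$ in Proposition \ref{prop:main} is
unrestricted. It may have atoms, and $(\cX_1,\cY_1)$ need not have distribution
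function $H$.

(ii) In the Fr\'echet and Weibull cases the original proof takes $b_i(t)$ to be
eventually constant. This is true of the customary norming, but it does not follow from
\eqref{eq:MDA}: the margin $\exp(-1/x)$ also admits $a_i(t)=t$, $b_i(t)=\sqrt t$.
The proof below covers every norming that satisfies \eqref{eq:MDA}.

(iii) The proof uses \eqref{eq:MDA} one margin at a time, so it applies unchanged to
claims with any finite number of components.

\section{Joint limit law of $S_1(p,t)$ and $S_2(q,t)$}

Let $c_1:=\sum_{j=1}^pk_{j1}$ and $c_2:=\sum_{j=1}^qk_{j2}$, and denote the normed
payments by
\[
\boldsymbol{S}(t):=\biggl(\frac{S_1(p,t)-c_1b_1(t)}{a_1(t)},\
\frac{S_2(q,t)-c_2b_2(t)}{a_2(t)}\biggr).
\]
The next two statements are Propositions 3.1 and 3.2 of Hashorva (2006). The first is
formulated there with convergence in probability in place of \eqref{eq:N}.

\begin{prop}\label{prop:treaty}
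If the assumptions of Proposition \ref{prop:main} hold with $m\ge\max(p,q)$, then as
$t\to\infty$
\[
\boldsymbol{S}(t)\todis
\biggl(\cZ^{\gamma_1}\sum_{j=1}^pk_{j1}\cX_j+c_1\delta_1(\cZ),\
\cZ^{\gamma_2}\sum_{j=1}^qk_{j2}\cY_j+c_2\delta_2(\cZ)\biggr),
\]
with $\cZ$ independent of $\T$.
\end{prop}

The limit is explicit for iid claim sizes when $H$ is a product of Gumbel laws. Let
$E_{li}$, $l\ge1$, $i=1,2$, be iid unit exponential variables independent of $\cZ$.
With $K$ denoting Euler's constant, put
\[
K_r:=K-\sum_{l=1}^r\frac1l,\qquad
R_{ri}:=K_r+\sum_{l=r+1}^\infty\frac{E_{li}-1}{l},\qquad
\bar k_{li}:=\frac1l\sum_{j=1}^lk_{ji}.
\]
The series converges in $L^2$, since its terms are independent and centred with
variances $l^{-2}$.

\begin{prop}\label{prop:gumbel}
Suppose that the pairs $(X_n,Y_n)$ are iid, that \eqref{eq:MDA} holds with
$H(x,y)=\exp(-e^{-x}-e^{-y})$, and that $N(t)$ is independent of the claim sizes and
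satisfies \eqref{eq:N}. Then as $t\to\infty$
\[
\boldsymbol{S}(t)\todis
\biggl(\sum_{l=1}^p\bar k_{l1}E_{l1}+c_1(R_{p1}+\ln\cZ),\
\sum_{l=1}^q\bar k_{l2}E_{l2}+c_2(R_{q2}+\ln\cZ)\biggr).
\]
\end{prop}

\noindent{\bf Remark:} Under these assumptions the proof also gives
$(\cX_j)_{j\le m}\eqdis(E_{j1}/j+R_{j1})_{j\le m}$. Hence $\cX_j$ has mean $K_j+1/j$
and variance $\sum_{l\ge j}l^{-2}$. The divisor $j$ is missing from formula (3.12) in the
arXiv version of Hashorva (2006), which affects the moments stated there but none of the
propositions.

\section{Proofs}

\noindent{\bf Proof of Proposition \ref{prop:main}:}
{\it Step 1: a non-random count.} Let $n=n(t)$ be integers with
$n/t\to z\in(0,\infty)$. Fix $i\in\{1,2\}$ and let $F_i$ be the $i$th margin of $F$.
In that margin, the entries of $\T(n,t)$ are the images of the entries of $\T(n,n)$
under the affine map $L_t$ defined by
\[
a_i(t)L_t(x)+b_i(t)=a_i(n)x+b_i(n).
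\]
Sending the other variable to infinity in \eqref{eq:MDA} shows that
$F_i^t(a_i(t)w+b_i(t))\to H_i(w)$ uniformly in $w$. Take $x$ with $0<H_i(x)<1$, put
$w=L_t(x)$, and use \eqref{eq:stab}:
\[
H_i(L_t(x))=\bigl[F_i^n(a_i(n)x+b_i(n))\bigr]^{t/n}+o(1)
\ \longrightarrow\ H_i(x)^{1/z}=H_i(\ell_{i,z}(x)).
\]
The limit lies in $(0,1)$, where $H_i$ has a continuous inverse, so
$L_t(x)\to\ell_{i,z}(x)$. Using two such points $x$, we see that the slope and the
intercept of $L_t$ converge to those of $\ell_{i,z}$. By \eqref{eq:T} and Slutsky's
lemma,
\begin{equation}\label{eq:det}
\T(n(t),t)\todis\T_z .
\end{equation}

{\it Step 2: integration over quantiles.} For $0<u<1$ let
$z_u:=\inf\{z:\pk{\cZ\le z}\ge u\}\in(0,\infty)$ be the $u$-quantile of $\cZ$, and let
$n_u(t)$ be that of $N(t)$. Then $n_u(t)/t\to z_u$ at each continuity point of the
monotone function $u\mapsto z_u$, hence for almost every $u$. (Indeed, if $r<z_u<s$ and
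$r,s$ are not atoms of $\cZ$, then $\pk{\cZ\le r}<u<\pk{\cZ\le s}$. By \eqref{eq:N} the
same holds for $N(t)/t$ when $t$ is large, and so $r<n_u(t)/t\le s$.)

For uniformly distributed $u$, the quantiles $n_u(t)$ and $z_u$ have the laws of $N(t)$
and $\cZ$. Thus, for bounded continuous $f$ on $\mathbb{R}^{2m}$, independence,
\eqref{eq:det} and bounded convergence give
\[
\E{f(\T(N(t),t))}=\int_0^1\E{f(\T(n_u(t),t))}\,du
\ \longrightarrow\ \int_0^1\E{f(\T_{z_u})}\,du=\E{f(\T_{\cZ})},
\]
which is \eqref{eq:main}. \QED

The remaining arguments are standard. We include them so that the consequences of
Proposition \ref{prop:main} can be checked here too.

\medskip
\noindent{\bf Proof of Corollary \ref{cor:iid}:}
Let $P_n$ be the distribution function of $\T(n,n)$ evaluated at a fixed point
$(x_j,y_j)_{j\le m}$. Assume first that all $H_1(x_j)$ and $H_2(y_j)$ are positive.
Taking logarithms in \eqref{eq:MDA} gives
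\[
n\bigl[1-F(a_1(n)x+b_1(n),a_2(n)y+b_2(n))\bigr]\to-\ln H(x,y)
\]
for $x\in\{x_1,\dots,x_m,\infty\}$ and $y\in\{y_1,\dots,y_m,\infty\}$. These limits are
finite because $1-F\le(1-F_1)+(1-F_2)$.

The thresholds $a_1(n)x_j+b_1(n)$ and $a_2(n)y_j+b_2(n)$ cut the plane into finitely
many half-open rectangles. By inclusion and exclusion, each rectangle other than the
lower left one has probability $(\mu+o(1))/n$, with its own $\mu\ge0$ determined by $H$
and the fixed point. By the Poisson limit theorem for the multinomial law, the numbers
of sample points in these rectangles converge jointly to independent Poisson variables
with means $\mu$. The $j$th largest value is at most a given threshold exactly when
fewer than $j$ values exceed it. So $P_n$ is the probability of a fixed event concerning
these numbers, and it converges to a limit determined by $H$.

The same argument with a single threshold shows that, if $H_i(x)>0$, the distribution
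function of the $j$th entry in margin $i$ converges at $x$ to
\[
H_i(x)\sum_{k=0}^{j-1}\frac{(-\ln H_i(x))^k}{k!}.
\]
This tends to $0$ as $H_i(x)\downarrow0$ and to $1$ as $H_i(x)\uparrow1$. Hence the
sequence $\T(n,n)$ is tight and, by monotonicity, $P_n\to0$ whenever some $H_1(x_j)$ or
$H_2(y_j)$ vanishes. A tight sequence whose distribution functions converge everywhere
converges in distribution. This proves \eqref{eq:T}, with a limit law determined by $H$
and $m$, and Proposition \ref{prop:main} gives the last assertion. \QED

\noindent{\bf Proof of Proposition \ref{prop:treaty}:}
On the event $\{N(t)\ge m\}$, whose probability tends to one, $\boldsymbol{S}(t)$ is the
image of $\T(N(t),t)$ under the linear map
$(x_j,y_j)_{j\le m}\mapsto(\sum_{j\le p}k_{j1}x_j,\sum_{j\le q}k_{j2}y_j)$.
Apply this map to \eqref{eq:main}. \QED

\noindent{\bf Proof of Proposition \ref{prop:gumbel}:}
Take $m=\max(p,q)$. By Corollary \ref{cor:iid} we may compute the law of $\T$ from any
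$F$ attracted to the given $H$. Choose the product of two unit exponential laws, with
$a_i(t)=1$ and $b_i(t)=\ln t$. As in Embrechts et al.\ (1997) and Hashorva (2006), we use
the representation of R\'enyi (1953): the decreasingly ordered values of $n$ iid unit
exponential variables are jointly distributed as $(\sum_{l=j}^nE_{li}/l)_{j\le n}$.
For fixed $r\ge j$,
\[
\sum_{l=j}^n\frac{E_{li}}{l}-\ln n
=\sum_{l=j}^r\frac{E_{li}}{l}+\sum_{l=r+1}^n\frac{E_{li}-1}{l}
+\Bigl(\sum_{l=r+1}^n\frac1l-\ln n\Bigr)
\ \longrightarrow\ \xi_{ji}:=\sum_{l=j}^r\frac{E_{li}}{l}+R_{ri}
\]
in $L^2$ as $n\to\infty$. The left side does not involve $r$, so neither does
$\xi_{ji}$. The two components of the sample are independent, whence
$\T\eqdis(\xi_{j1},\xi_{j2})_{j\le m}$. Taking $r=p$ for $i=1$ and $r=q$ for $i=2$, and
exchanging two finite sums, we obtain
\[
\sum_{j=1}^rk_{ji}\xi_{ji}=\sum_{l=1}^r\bar k_{li}E_{li}+c_iR_{ri}.
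\]
It remains to insert this into Proposition \ref{prop:treaty} with $\gamma_i=0$ and
$\delta_i(z)=\ln z$. \QED

\begin{thebibliography}{99}

\bibitem{AEQY} Abd Elgawad, M.A., Elsawah, A.M., Qin, H., and Yan, T. (2017)
Asymptotic generalized bivariate extreme with random index. arXiv:1701.04682.

\bibitem{Am} Ammeter, H. (1964) The rating of largest claims reinsurance.
{\it Quarterly Letter from the Algemeene Reinsurance Companies}, Jubilee Number 2, 5--17.

\bibitem{BN} Barndorff-Nielsen, O. (1964) On the limit distribution of the maximum of a
random number of independent random variables.
{\it Acta Math. Acad. Sci. Hungar.}, {\bf 15}, 399--403.

\bibitem{Be} Berman, S.M. (1962) Limiting distribution of the maximum term in sequences
of dependent random variables. {\it Ann. Math. Statist.}, {\bf 33}, 894--908.

\bibitem{EKM} Embrechts, P., Kl\"uppelberg, C., and Mikosch, T. (1997)
{\it Modelling Extremal Events}. Springer, Berlin.

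\bibitem{Ga} Galambos, J. (1987) {\it The Asymptotic Theory of Extreme Order Statistics}.
2nd edn. Krieger, Malabar.

\bibitem{GF} Gnedenko, B.V., and Fahim, H. (1969) On a transfer theorem.
{\it Soviet Math. Dokl.}, {\bf 10}, 769--772.

\bibitem{Ha} Hashorva, E. (2006) On the asymptotic distribution of certain bivariate
reinsurance treaties. arXiv:math/0603719.

\bibitem{Ke} Kern, P. (2012) A general multiparameter version of Gnedenko's transfer
theorem. arXiv:1211.0853.

\bibitem{KZ} Korolev, V.Yu., and Zeifman, A.I. (2014) On convergence of the distributions
of statistics with random sample sizes to normal variance-mean mixtures. arXiv:1410.1518.

\bibitem{Rei} Reiss, R.-D. (1989) {\it Approximate Distributions of Order Statistics}.
Springer, New York.

\bibitem{Ren} R\'enyi, A. (1953) On the theory of order statistics.
{\it Acta Math. Acad. Sci. Hungar.}, {\bf 4}, 191--231.

\bibitem{Res} Resnick, S.I. (1987) {\it Extreme Values, Regular Variation, and Point
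Processes}. Springer, New York.

\bibitem{ST} Silvestrov, D.S., and Teugels, J.L. (1998) Limit theorems for extremes with
random sample size. {\it Adv. Appl. Probab.}, {\bf 30}, 777--806.

\bibitem{The} Th\'epaut, A. (1950) Une nouvelle forme de r\'eassurance: le trait\'e
d'exc\'edent du co\^ut moyen relatif (ECOMOR).
{\it Bull. Trim. Inst. Actuaires Fran\c{c}ais}, {\bf 49}, 273--343.

\bibitem{Tho} Thomas, D.I. (1972) On limiting distributions of a random number of
dependent random variables. {\it Ann. Math. Statist.}, {\bf 43}, 1719--1726.

\bibitem{We} Weissman, I. (1975) On location and scale functions of a class of limiting
processes with application to extreme value theory. {\it Ann. Probab.}, {\bf 3}, 178--181.

\end{thebibliography}

\end{document}
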